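\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{\bf The Worst Case of the Empirical Chebyshev Inequality for Independent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate Chebyshev inequality with moments estimated from $N$ samples bounds the probability that a new observation leaves the empirical ellipsoid by $\lfloor M\rfloor/(N+1)$, where $M$ is explicit. This bound can be attained by exchangeable samples. We show that for i.i.d.\ samples its numerator can be lowered by a multiple of $\sqrt{M\log M}$, with no assumption on the distribution. We determine the order of the best possible improvement uniformly in the dimension $d$, and its exact asymptotic constant when $d^2\log M=o(M)$. In particular, for large $N$ the worst case with estimated moments lies strictly below the worst case with known moments.
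\end{abstract}

\section{Introduction}
For a random vector $X\in\R^d$ with mean $m$ and nonsingular covariance $\Sigma$, the Chebyshev inequality reads
\begin{equation}\label{eq:cheb}
\Prob\left((X-m)^\top\Sigma^{-1}(X-m)\ge\lambda^2\right)\le\min\left\{1,\frac d{\lambda^2}\right\},
\end{equation}
and it cannot be improved \citep{Chen,Navarro}.

Usually $m$ and $\Sigma$ have to be replaced by the mean $\bar X_N$ and the unbiased covariance $\Sigma_N$ of $N$ observations. \citet{Saw} for $d=1$, and \citet{SVG} for all $d$, proved that i.i.d.\ vectors $X_1,\dots,X_{N+1}$ satisfy
\begin{equation}\label{eq:svg}
\Prob\left((X_{N+1}-\bar X_N)^\top\Sigma_N^{-1}(X_{N+1}-\bar X_N)\ge\lambda^2\right)\le\min\left\{1,\frac{\lfloor M\rfloor}{N+1}\right\},
\end{equation}
where
\begin{equation}\label{eq:M}
M:=\frac{d(N+1)(N^2-1+N\lambda^2)}{N^2\lambda^2}.
\end{equation}
\citet{Kaban} gave a simplified form of the scalar bound and \citet{TB} a one-sided version. Other prediction ellipsoids have been obtained by conformal methods \citep{HMG}. To our knowledge, \eqref{eq:svg} is still the best distribution-free bound on its left-hand side.

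The proof of \eqref{eq:svg} counts how many of $N+1$ given points can be outlying, so it needs only exchangeability. Under that hypothesis it can be an equality. If $M\le N+1$ is a multiple of $2d$, place $M/(2d)$ points at each of $\pm e_1,\dots,\pm e_d$, place the others at the origin, and permute them at random. Independence is, however, a much stronger hypothesis for finite sequences \citep{Vovk}. It is also harder to exploit: \citet{BF} give a general method for optimizing over i.i.d.\ laws, and leave open the exact answer for one linear inequality in four scalar variables.

In this paper we find how much independence improves \eqref{eq:svg}. We prove a smaller finite-sample bound, show that the improvement has the optimal order, and compute the optimal constant asymptotically. While the right-hand side of \eqref{eq:svg} approaches $d/\lambda^2$ from above at rate $1/N$, the true worst case approaches it from below at rate $\sqrt{\log N/N}$.

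\section{Main Results}
We first define the quantity to be bounded. Logarithms are natural.

\begin{definition}
Let $d\ge1$, $N\ge2$ and $\lambda>0$. For a probability measure $\mu$ on $\R^d$, let $p(\mu)$ be the probability in \eqref{eq:svg} when $X_1,\dots,X_{N+1}$ are i.i.d.\ with law $\mu$. If $\Sigma_N$ is singular, the quadratic form is computed with the pseudoinverse on the affine hull of $X_1,\dots,X_N$, and is $+\infty$ off that hull. The \emph{worst-case probability} is $p^*:=\sup_\mu p(\mu)$.
\end{definition}

No moments of $\mu$ are required to exist. Our first result is an explicit inequality.

\begin{theorem}\label{thm:explicit}
If $\max\{100,2d\}\le M\le(N+1)/4$, then
\begin{equation}\label{eq:new}
p^*\le\frac{M-\frac1{20}\sqrt{M\log M}}{N+1}.
\end{equation}
\end{theorem}

\begin{remark}
For $M\ge100$ the subtracted term exceeds $1$, so \eqref{eq:new} is strictly smaller than \eqref{eq:svg} throughout its range. The condition $M\ge2d$ holds whenever $\lambda^2\le N$.
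\end{remark}

The next result shows that the improvement has the right order in every dimension. It also covers the remaining large radii, for which $d<M<2d$.

\begin{theorem}\label{thm:order}
There are absolute constants $c,C>0$ with the following property. If $M\le(N+1)/4$ and $R:=\min\{M-d,\sqrt{M\log M}\}$, then
\[
\frac{M-CR}{N+1}\le p^*\le\frac{M+1-cR}{N+1}.
\]
\end{theorem}

When the dimension does not grow too fast, we can identify the constant.

\begin{theorem}\label{thm:sharp}
Let $(d,N,\lambda)$ vary along a sequence with $\lambda^2\ge d$, $M\to\infty$ and $d^2\log M/M\to0$. Then
\[
p^*=\frac{M-(1+o(1))\sqrt{\kappa M\log M}}{N+1},\qquad
\kappa:=\frac{3d}{d+2}-\frac d{\lambda^2}+\frac{4d}{\lambda^4}.
\]
In particular, for fixed $d$ and $\lambda^2\ge d$,
\[
p^*=\frac d{\lambda^2}-(1+o(1))\sqrt{\frac{\kappa d}{\lambda^2}\,\frac{\log N}N}\qquad(N\to\infty).
\]
\end{theorem}

\section{Proof of the Main Results}
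Near-equality in \eqref{eq:svg} forces most outliers to lie barely outside the ellipsoid. We show that a perturbation of $\mu$ too small to be reliably detected from the sample would then move them inside. Several standard devices are used: an independent second sample, a derivative formula of Margulis--Russo type, and Cram\'er's change of measure.

We write $n=N+1$, $p=p(\mu)$ and
\[
S=\sqrt{M\log M},\qquad \Delta=M-np,\qquad \Delta^*=M-np^*,
\]
\[
\rho^2=\frac{N\lambda^2}{N-1},\qquad \tau=\frac dM=\frac{N\rho^2}{n(n+\rho^2)},\qquad \theta=\tau+\frac1n<1,\qquad w=\frac1{n\tau}=\frac M{nd}.
\]
For a finite list $\X$ of points, define the Christoffel function and the leverage by
\[
\Gamma(x;\X)=\min\Big\{\sum_{y\in\X}f(y)^2: f\text{ affine},\ f(x)=1\Big\},\qquad \ell(x;\X)=\frac1{1+\Gamma(x;\X)}.
\]
Directly from the definition,
\begin{equation}\label{eq:super}
\Gamma(x;\X\cup\X')\ge\Gamma(x;\X)+\Gamma(x;\X').
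\end{equation}
If $\X$ has $N$ points, put $h(x;\X)=\ell(x;\X)-1/n$, and let $Q(x;\X)$ be $N/(N-1)$ times the quadratic form in \eqref{eq:svg} at $x$. Writing $f(y)=f(\bar X_N)+a^\top(y-\bar X_N)$ and using Cauchy--Schwarz gives $\Gamma=N/(1+Q)$, also in the singular case. Therefore
\begin{equation}\label{eq:omega}
\frac h\tau=\omega(Q),\qquad \omega(u):=\frac{u(n+\rho^2)}{\rho^2(n+u)}.
\end{equation}
The event in \eqref{eq:svg} is $Q\ge\rho^2$, or equivalently $h\ge\tau$, or $\ell\ge\theta$.

Given $n$ points, let $\ell_i=h_i+1/n$ be the leverage of the $i$th with respect to the others, and let $\ell_i^{(j)}$ be its leverage once the $j$th is deleted. Let $r\le d$ be the dimension of their affine hull. Define
\[
\mathcal O=\{i:h_i\ge\tau\},\qquad F=\sum_{i\in\mathcal O}(h_i-\tau),\qquad
W=F+\sum_{i\notin\mathcal O}h_i,\qquad Y=F+\sum_{i\notin\mathcal O}h_i(1-h_i),
\]
and $\varphi(u)=u-\one\{u\ge1\}$. Let $H$ be the orthogonal projection of $\R^n$ onto the space of evaluations of affine functions at the $n$ points.

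We need seven lemmas. The first collects standard facts about $H$, and is the counting argument of \citet{SVG} with its remainder kept.

\begin{lemma}\label{lem:basic}
We have $|\mathcal O|\le M$, $0\le W\le d$, and
\begin{equation}\label{eq:deficit}
\E W+\E(d-r)=\tau\Delta,\qquad \E W=n\tau\,\E\varphi(h_n/\tau).
\end{equation}
For $i\ne j$, with $0/0=0$,
\begin{equation}\label{eq:delete}
\ell_i^{(j)}-\ell_i=\frac{H_{ij}^2}{1-\ell_j},\qquad\text{and hence}\qquad \sum_{i\ne j}(\ell_i^{(j)}-\ell_i)\le\ell_j.
\end{equation}
\end{lemma}
\begin{proof}
We have $H_{ii}=\max_f f(X_i)^2/\sum_jf(X_j)^2=\ell_i$. Also $H=P+\one\one^\top/n$, where $P$ is a projection of rank $r$ with diagonal $(h_i)$. Thus $W=r-\tau|\mathcal O|$, and $\E|\mathcal O|=np$ gives \eqref{eq:deficit}. For $\ell_j<1$, \eqref{eq:delete} is the Sherman--Morrison formula, together with $\sum_{i\ne j}H_{ij}^2=\ell_j(1-\ell_j)$. If $\ell_j=1$, the $j$th coordinate vector lies in the range of $H$, and deleting that point changes no other leverage.
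\end{proof}

The second lemma says that two independent samples largely agree on which points are outliers. Put $a(x)=\Prob(h(x;\X)\ge\tau)$ with $\X\sim\mu^N$, so that $\int a\,d\mu=p$.

\begin{lemma}\label{lem:overlap}
If $M\le n/4$, then $n\int a^2d\mu\ge M-(d+1)/2-6\Delta$.
\end{lemma}
\begin{proof}
Let $X\sim\mu$ and $\X,\X'\sim\mu^N$ be independent. Put $h=h(X;\X)$, $h'=h(X;\X')$ and $q=\int a^2d\mu=\Prob(h\ge\tau,h'\ge\tau)$. By \eqref{eq:super},
\[
\ell(X;\X\cup\X')-\frac1{2n-1}\le\psi(h,h'):=\Big(\frac1{h+1/n}+\frac1{h'+1/n}-1\Big)^{-1}-\frac1{2n-1}.
\]
By exchangeability, the mean of the left side is the expected affine dimension of all $2n-1$ points divided by $2n-1$. It is therefore at least $\E r/(2n-1)=(\tau np+\E W)/(2n-1)$. Both partial derivatives of $\psi$ lie in $[0,1]$, and
\[
\psi(0,0)=0,\qquad \psi(\tau,0)=\frac{n\tau}{(2n-1)(1+N\theta)},\qquad \psi(\tau,\tau)=\frac{2n\tau}{(2n-1)(2-\theta)}.
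\]
Rounding $h$ and $h'$ down to $\{0,\tau\}$ lowers $\E\psi$ by at most $2\E W/n$. Hence
\[
\frac{\tau np+\E W}2\le n\tau\Big(\frac q{2-\theta}+\frac{p-q}{1+N\theta}\Big)+2\E W.
\]
Rearranging, and using $\E W\le\tau\Delta$ and $np\theta\le M\theta=d+M/n$, we get
\[
n(p-q)\le\frac{1+N\theta}{n\tau}\Big(\frac{np\theta}2+3\Delta\Big)\le(1+2w)\Big(\frac{d+M/n}2+3\Delta\Big).
\]
Since $w\le wd=M/n\le1/4$, this is at most $(d+1)/2+5\Delta$. Finally $np=M-\Delta$.
\end{proof}

Let $D_j=\sum_{i\ne j}(\ell_i^{(j)}-\theta)_+-F$ be the change in $F=\sum_i(\ell_i-\theta)_+$ caused by deleting the $j$th point.

\begin{lemma}\label{lem:deletion}
We have $D_j\le\ell_j$, and for every $\Lambda\subseteq\{1,\dots,n\}$,
\[
\sum_{j\in\Lambda}D_j\ge(1+w)\Big(\sum_{j\in\Lambda}h_j-W\Big)-\frac{Y+wd}{1-\theta}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:delete}, $D_j\le\ell_j$ for all $j$, and $D_j\ge0$ for $j\notin\mathcal O$. For $j\in\mathcal O$,
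\[
D_j\ge\frac{\sum_{i\in\mathcal O\setminus\{j\}}H_{ij}^2}{1-\theta}-(\ell_j-\theta)
=\theta-\frac{\ell_j(\ell_j-\theta)+\sum_{i\notin\mathcal O}H_{ij}^2}{1-\theta}.
\]
Put $\pi=1-|\mathcal O|/n$. Since $P$ is positive semidefinite, $\sum_{i,j\notin\mathcal O}(P_{ij}+1/n)^2\ge\sum_{i\notin\mathcal O}h_i^2+\pi^2$. Thus
\[
\sum_{i\notin\mathcal O,\,j\in\mathcal O}H_{ij}^2=\sum_{i\notin\mathcal O}\ell_i-\sum_{i,j\notin\mathcal O}H_{ij}^2\le\sum_{i\notin\mathcal O}h_i(1-h_i)+\pi(1-\pi),
\]
and $1-\pi\le M/n=wd$. It follows that $\sum_{j\in\Lambda}D_j\ge\theta|\Lambda\cap\mathcal O|-(Y+wd)/(1-\theta)$. To finish, use $\theta=(1+w)\tau$ and $\tau|\Lambda\cap\mathcal O|\ge\sum_{j\in\Lambda}h_j-W$.
\end{proof}

We now perturb $\mu$. Suppose $0<p<1$. Under $\Prob_t$, each index belongs to a random set $\Lambda$ independently with probability $t$. Given $\Lambda$, the points are independent, with law $a\mu/p$ for indices in $\Lambda$ and $(1-a)\mu/(1-p)$ otherwise. At $t=p$ they are i.i.d.\ with law $\mu$. If $\Phi$ is a bounded statistic of the points, and $\Phi^{(j)}$ is bounded and does not depend on the $j$th point, differentiating the product measure gives
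\begin{equation}\label{eq:russo}
\frac{\mathrm d}{\mathrm dt}\E_t\Phi=\frac1t\,\E_t\sum_{j\in\Lambda}(\Phi-\Phi^{(j)})-\frac1{1-t}\,\E_t\sum_{j\notin\Lambda}(\Phi-\Phi^{(j)}).
\end{equation}

\begin{lemma}\label{lem:slope}
Let $M\le n/4$, $p>0$ and $0<m\le M$. Set
\[
\zeta=\frac{1/2+6\Delta+m/4}M,\qquad \delta=\frac\Delta M+\sqrt{\frac\Delta M\Big(e^{m^2/(np(1-p))}-1\Big)}.
\]
Then $\E_tW\le\delta d$ for $t\in[p,p+m/n]$, and $\Delta\ge m\inf_tJ(t)$ over this interval, where
\[
J(t)=\frac M{nt}\left[1-\frac\theta2-\frac54(\zeta+\delta)-\frac{\E_tY/d+5/(4n)}{1-\theta}\right]-\frac M{n(1-t)}\Big(\frac\tau2+\zeta\Big)-w.
\]
\end{lemma}
\begin{proof}
Under $\Prob_p$, the likelihood ratio $d\Prob_t/d\Prob_p$ has variance $\big(1+\frac{(t-p)^2}{p(1-p)}\big)^n-1$. Also $\E_pW\le\tau\Delta$ and $\E_pW^2\le d\tau\Delta$. Cauchy--Schwarz gives $\E_tW\le\delta d$.

Replace a point whose index is outside $\Lambda$ by any other point, and add that index to $\Lambda$. This cannot decrease $\sum_{j\in\Lambda}\ell_j$. Indeed, by \eqref{eq:delete} the deletion lowers no other leverage, and the insertion takes from the other points at most the leverage of the new point. By coupling, $\E_t\sum_{j\in\Lambda}\ell_j$ is nondecreasing in $t$. At $t=p$ we have $\E_p\sum_{j\in\Lambda}h_j=n\E[a(X_n)h_n]\ge n\tau\int a^2d\mu$. Lemma~\ref{lem:overlap} therefore gives
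\[
u:=\frac1d\,\E_t\sum_{j\in\Lambda}h_j\ge\frac nM\int a^2d\mu-\frac{t-p}d\ge1-\frac\tau2-\zeta.
\]
By \eqref{eq:russo} and Lemma~\ref{lem:deletion},
\[
-\frac1{n\tau}\frac{\mathrm d}{\mathrm dt}\E_tF\ge\frac M{nt}\left[(1+w)(u-\delta)-\frac{\E_tY/d+w}{1-\theta}\right]-\frac{M(1-u)}{n(1-t)}-w.
\]
The right side is at least $J(t)$, because $w\le1/4$ and
\[
(1+w)\Big(1-\frac\tau2\Big)=1+w-\frac\theta2,\qquad \frac w{1-\theta}=w+\frac{1+w}{n(1-\theta)}.
\]
Integrate over $t$, and use $F\ge0$ and $\E_pF\le\tau\Delta$.
\end{proof}

The next lemma supplies the nearly extremal distributions. Put
\[
b=\rho^{-2},\qquad \kappa_0=\frac{3d}{d+2}-db+4db^2.
\]
If $\lambda^2\ge d$, then $b\le1/d$ and $1/2\le\kappa_0\le7$, and \eqref{eq:M} gives
\begin{equation}\label{eq:M0}
M-4d\le dN/\rho^2\le M.
\end{equation}
We use two published inequalities. By Bernstein's inequality, a sum of independent centered variables bounded by $B$, with total variance $v$, is at least $x>0$ with probability at most $\exp(-x^2/(2v+2Bx/3))$. By the Hanson--Wright inequality \citep{RV}, if $\xi$ has independent centered coordinates whose subgaussian norms are bounded by an absolute constant, and $\Pi$ is an orthogonal projection of rank at most $M$, then $\Prob(\xi^\top\Pi\xi-\E\xi^\top\Pi\xi>x)\le2\exp(-c'\min\{x^2/M,x\})$ for an absolute $c'>0$.

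\begin{lemma}\label{lem:examples}
(i) If $n>d$, then $\Delta^*\le M-d$.

(ii) If $\lambda^2\ge d$ and $0<\alpha<1$, then
\[
\Delta^*\le4d+\alpha M+M\exp\Big(-\frac{(M-4d)\alpha^2}{2\kappa_0+7d\alpha}\Big).
\]

(iii) If $M\le n/4$, $d\ge\sqrt{M/\log M}$, and $M$ exceeds an absolute constant, then $\Delta^*\le CS$ for an absolute constant $C$.
\end{lemma}
\begin{proof}
Let $U$ be uniform on the unit sphere.

(i) Take $X=e^{TV}U$, with $V$ independent of $U$ and uniform on $[0,1]$. With probability $d/n$, $V_n$ is among the $d$ largest $V_j$. Almost surely there is then a linear $f$ with $f(U_n)=1$ that vanishes at the other $d-1$ corresponding directions. The test function $e^{-TV_n}f$ shows that $\ell_n\to1$ as $T\to\infty$. So $p^*\ge d/n$.

(ii) Take $X=U$ with probability $(1-\alpha)d/\rho^2$, and $X=0$ otherwise. Condition on $X_n=u\ne0$, and put $\xi_j=\rho^2(u^\top X_j)^2+2u^\top X_j$. The test function $f(y)=(1+\rho^2u^\top y)/(1+\rho^2)$ shows that $Q>\rho^2$ whenever $\sum_{j\le N}\xi_j<N$. Since $\E(u^\top U)^2=1/d$ and $\E(u^\top U)^4=3/(d(d+2))$,
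\[
\E\xi_j=1-\alpha,\qquad \Var\xi_j\le\kappa_0\rho^2/d+2\alpha,\qquad |\xi_j-\E\xi_j|\le4\rho^2.
\]
Bernstein's inequality and \eqref{eq:M0} give the claim.

(iii) Let $C_0$ be a large absolute constant. By (i) we may assume $M-d\ge C_0S$. Take $X=U$ with probability $(M-C_0S)/n$, and $X=0$ otherwise. Condition on $X_n\ne0$, and rotate so that $X_n=e_1$. By Bernstein's inequality, the number $k$ of other nonzero points is at most $M-(C_0-2)S$ with probability $1-O(1/M)$.

Write those points as $(t_j,\sqrt{1-t_j^2}\,u_j)$, where the unit vectors $u_j\in\R^{d-1}$ are independent of the $t_j$. Put $\xi_j=t_j/\sqrt{1-t_j^2}$, so that $\E\xi_j^2=1/(d-3)$. Linear test functions give
\[
\Gamma\le\min_{a\in\R^{d-1}}\sum_{j\le k}(\xi_j-a^\top u_j)^2=\xi^\top\Pi\xi,
\]
where $\Pi$ is a projection of rank $(k-d+1)_+$ independent of $\xi$. Recall that $\Prob(|t_j|>x)\le2e^{-dx^2/2}$. So with probability $1-O(1/M)$ nothing changes if every $\xi_j$ is replaced by $\xi_j\one\{|t_j|\le1/2\}$. Multiplied by $\sqrt d$, these truncated variables are centered and uniformly subgaussian. Since $M/d\le S$, Hanson--Wright gives, with probability $1-O(1/M)$,
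\[
d\,\Gamma\le\frac d{d-3}(k-d+1)_++O(S)\le M-d-(C_0-C_1)S,
\]
where $C_1$ does not depend on $C_0$. On the other hand, $\ell_n>\theta$ as soon as $d\,\Gamma<d/\theta-d$, and $d/\theta=M/(1+w)\ge M-S$. Taking $C_0>C_1+1$ yields $np\ge M-C_0S-O(1)$.
\end{proof}

All three constructions give $\ell_n>\theta$ strictly, and $\Gamma$ is upper semicontinuous in the data. Adding small Gaussian noise shows that the same bounds hold for the supremum over laws with densities. Our results therefore do not depend on the convention for singular $\Sigma_N$.

The last two lemmas are used only for Theorem~\ref{thm:sharp}. Write $z_x=(1,x)\in\R^{d+1}$ and $G=\sum_{j\le N}z_{X_j}z_{X_j}^\top$, and let $\|\cdot\|$ be the Frobenius norm. When $G$ is invertible, $Q(x;\X)=Nz_x^\top G^{-1}z_x-1$. In the setting of Theorem~\ref{thm:sharp}, \eqref{eq:M0} and \eqref{eq:omega} give
\begin{equation}\label{eq:regime}
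M\sim\frac{dN}{\rho^2},\qquad \eta:=\sqrt{\frac{d\rho^2\log M}N}\to0,\qquad \theta d\to0,\qquad \omega(\rho^2(1+x))=1+(1+o(1))x,
\end{equation}
the last uniformly for $|x|\le1$.

\begin{lemma}\label{lem:shell}
In the setting of Theorem~\ref{thm:sharp}, consider laws $\mu$ with $\Delta=O(S)$. After affine changes of coordinates, there is $\varepsilon\to0$ such that, with $A=\{x:\rho\le|x|\le(1+\varepsilon)\rho\}$,
\begin{itemize}
\item[(a)] $\|G/N-I\|\to0$ in probability;
\item[(b)] $\int_{A^c}\min\{|x|^2,n\}\,d\mu\to0$;
\item[(c)] $\|\int_Axx^\top d\mu-I\|\to0$, $|\int_Ax\,d\mu|\to0$, and $\mu(A)\sim d/\rho^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Note that $\tau\Delta\to0$. Take independent $\X,\X'\sim\mu^N$, with matrices $G,G'$. For each of the $2N$ points, let $a_j$ be its leverage within its own sample, $c_j$ its leverage with respect to the other sample, and $l_j$ its leverage within the pooled sample. Each $c_j$ is distributed as $\ell_n$. Since $\ell^2\le\theta\ell+(\ell-\theta)_+$,
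\[
\E\sum c_j\le2(d+1),\qquad \E\sum c_j^2\le2\theta(d+1)+2\tau\Delta\to0.
\]
By \eqref{eq:super}, $l_j\le c_j$ and $1+1/l_j\ge1/a_j+1/c_j$. Hence $l_j-c_j^2\le l_j/(1+l_j)\le(a_j+c_j)/4$. Summing, with $r''$ the affine dimension of the pooled sample,
\[
\sum c_j-2(d+1)\ge-4(d-r'')-4\sum c_j^2.
\]
The right side tends to $0$ in $L^1$ by \eqref{eq:deficit}. The left side has nonpositive mean, so it too tends to $0$ in $L^1$.

The matrix $G$ is invertible unless $r<d$ or $\ell_n=1$, and both events have probability $o(1)$. The same holds for $G'$. If $\gamma_i$ are the eigenvalues of $G'^{-1}G$, then
\[
\sum_i\frac{(\gamma_i-1)^2}{\gamma_i}=\tr(G'^{-1}G)+\tr(G^{-1}G')-2(d+1)=\sum_j\frac{c_j}{1-c_j}-2(d+1)=o_P(1).
\]
So $\sum_i(\gamma_i-1)^2=o_P(1)$. By Fubini's theorem, Markov's inequality and \eqref{eq:deficit}, we can fix realizations of $\X'$ for which this convergence holds conditionally and
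\[
n\int\varphi(h(x;\X')/\tau)\,d\mu\le2\Delta.
\]
Choose coordinates in which $G'=NI$. This gives (a), and $h(x;\X')/\tau=\omega(|x|^2)$.

Choose $\varepsilon\to0$ with $\tau\Delta/\varepsilon\to0$. For $x\notin A$, \eqref{eq:regime} gives $\varphi(\omega(|x|^2))\ge\varepsilon\,\omega(|x|^2)/2$ eventually. Thus
\[
\int_{A^c}\frac{N|x|^2}{n+|x|^2}\,d\mu=n\tau\int_{A^c}\omega(|x|^2)\,d\mu\le\frac{4\tau\Delta}\varepsilon\to0,
\]
which is (b).

By (b), with probability tending to one no sample point has $|x|^2>n$, and the points outside $A$ contribute $o_P(1)$ to $N^{-1}\sum X_jX_j^\top$ and $N^{-1}\sum X_j$. By (a), the contributions of the points in $A$ are $I+o_P(1)$ and $o_P(1)$. Taking traces, at most $2dN/\rho^2$ points fall in $A$, with probability tending to one. So $\mu(A)=O(d/\rho^2)$. These two contributions therefore have mean square fluctuation $O(\mu(A)\rho^4/N)=o(1)$, which proves the two limits in (c). Taking the trace once more gives $\mu(A)\sim d/\rho^2$.
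\end{proof}

The final lemma, in the spirit of the bound of \citet{Welch}, shows that uniformly distributed directions are the worst case.

\begin{lemma}\label{lem:kernel}
Let $0\le b\le1/d$ and $\mathcal K(t)=d^2(t^2+2bt-b)^2+db(1-db)$. Let $\sigma$ be a probability measure on the unit sphere, and put $k(u)=\int\mathcal K(u^\top u')\,d\sigma(u')$. For every $B>0$,
\[
\int\min\{\sqrt k,B\}\,d\sigma\ge\big(\kappa_0^{-1/2}+B^{-1}\big)^{-1}.
\]
\end{lemma}
\begin{proof}
The Gegenbauer polynomials
\[
P_1=t,\quad P_2=t^2-\frac1d,\quad P_3=t^3-\frac{3t}{d+2},\quad P_4=t^4-\frac{6t^2}{d+4}+\frac3{(d+2)(d+4)}
\]
define positive semidefinite kernels $P_i(u^\top u')$ on the sphere \citep{Schoenberg}. For $d=1$ the last three vanish there. Expanding,
\[
\frac{\mathcal K-\kappa_0}{d^2}=P_4+4bP_3+\Big(\frac6{d+4}-2b+4b^2\Big)P_2+4b\Big(\frac3{d+2}-b\Big)P_1.
\]
All coefficients are nonnegative for $b\le1/d$. So $\mathcal K-\kappa_0$ is positive semidefinite, while $\mathcal K\ge0$ pointwise. By adding a small constant to both $\mathcal K$ and $\kappa_0$, we may assume that $k$ is bounded away from $0$. Then
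\[
\kappa_0\Big(\int k^{-1/2}d\sigma\Big)^2\le\iint\frac{\mathcal K(u^\top u')}{\sqrt{k(u)k(u')}}\,d\sigma\,d\sigma
\le\iint\frac{\mathcal K(u^\top u')}2\Big(\frac1{k(u)}+\frac1{k(u')}\Big)d\sigma\,d\sigma=1.
\]
Hence $\int\min\{\sqrt k,B\}^{-1}d\sigma\le\kappa_0^{-1/2}+B^{-1}$. Apply Jensen's inequality.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:explicit}}
Suppose that some $\mu$ has $\Delta\le S/20$, and apply Lemma~\ref{lem:slope} with $m=S/6$. Since $M\ge100$, we have $S/M\le0.215$. Therefore
\[
\Delta/M\le0.011,\qquad m/M\le0.036,\qquad \zeta\le0.08,\qquad np(1-p)\ge0.989\cdot0.75\,M.
\]
In particular $m^2/(np(1-p))\le0.0375\log M$. By $e^x-1\le xe^x$, the quantity under the square root in $\delta$ is at most
\[
\frac{0.0375}{20}(\log M)^{3/2}M^{-0.4625}.
\]
This is decreasing for $M\ge100$ and is below $0.0023$ at $M=100$. So $\delta\le0.06$.

Next, $n\ge400$, $\theta\le0.5025$ and $Y\le W$. The square bracket in $J(t)$ is thus at least
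\[
1-\frac\tau2-\frac1{800}-\frac54\cdot0.14-\frac{0.06+1/320}{0.4975}\ge0.69-\frac\tau2>0.
\]
Since $nt\le1.036M$ and $n(1-t)\ge2.964M$,
\[
J(t)\ge\frac{0.69-\tau/2}{1.036}-\frac{\tau/2+0.08}{2.964}-w\ge0.639-\Big(0.652\,\tau+\frac1{n\tau}\Big).
\]
The last parenthesis is convex in $\tau\in[4/n,1/2]$ and is at most $0.331$ at both endpoints. Hence $\Delta\ge0.308\,S/6>S/20$, a contradiction. \qed

\subsection*{Proof of Theorem~\ref{thm:order}}
We first show that $\Delta\ge cR-1$ for every $\mu$. Implied constants are absolute and do not depend on $c$. As $\Delta\ge0$, we may assume $R\ge1/c$. Suppose $\Delta\le cR$, and apply Lemma~\ref{lem:slope} with $m=20cR$. For small $c$ we have $nt/M=1+O(c)$, $\zeta=O(c)$ and $e^{m^2/(np(1-p))}\le M^{1/4}$. Since $\Delta\le cS$, this gives $\delta=O(\sqrt c)$.

It remains to control $\E_tY$ when $1-\theta$ is small. Put $L=M-d$ and $Z=\sum_i\dist(\ell_i,\{1/n,\theta\})$. Writing $h(1-h)=h(\tau-h)+(1-\tau)h$ shows that $Y\le Z+(1-\tau)W$. Also $Z\le W$. By \eqref{eq:delete}, deleting the $j$th point changes $Z$ by at most $2\ell_j$. So \eqref{eq:russo} gives $|\frac{\mathrm d}{\mathrm dt}\E_tZ|\le2(d+1)/t=O(n\tau)$, and
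\[
\E_tZ\le\tau\Delta+O(\tau m)=O(c\tau L).
\]
Now $1-\tau=L/M$ and $1-\theta\ge L/(2M)$. Therefore
\[
\frac{\E_tY/d+5/(4n)}{1-\theta}\le O(c)+2\delta+O(1/L)=O(\sqrt c).
\]
It follows that $J(t)\ge1-\tau/2-\tau/6-1/4-O(\sqrt c)\ge1/12-O(\sqrt c)$. For small $c$ this is at least $1/15$. Then $\Delta\ge m/15>cR$, a contradiction.

We next show that $\Delta^*\le CR$. By Lemma~\ref{lem:examples}(i), it is enough to prove $\Delta^*=O(S)$. For bounded $M$ this also follows from (i), since then $M-d\le M-1=O(S)$. For large $M$ and $d\ge\sqrt{M/\log M}$ it is part (iii). For large $M$ and smaller $d$, use (ii) with $\alpha=20\sqrt{\log M/M}$; here $\lambda^2\ge d$ follows from $M\le n/4$. The exponential is then at most $1/M$, and $\Delta^*\le4d+20S+1=O(S)$. \qed

\subsection*{Proof of Theorem~\ref{thm:sharp}}
Note that $\kappa_0=\kappa+o(1)$. For fixed $\gamma>1$, take $\alpha=\gamma\sqrt{\kappa_0\log M/M}$ in Lemma~\ref{lem:examples}(ii). Since $d\alpha\to0$,
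\[
\Delta^*\le4d+\gamma\sqrt{\kappa_0}\,S+M^{1-\gamma^2/2+o(1)}.
\]
Letting $\gamma\downarrow1$ gives $\Delta^*\le(1+o(1))\sqrt\kappa\,S$.

For the converse it suffices to consider laws with $\Delta=O(S)$, normalized as in Lemma~\ref{lem:shell}. Let $\nu=\mu(\cdot\mid A)$. By (c), $\int z_xz_x^\top d\nu\preceq O(\rho^2/d)I$. By (a), $\int|(G/N-I)z_x|^2d\nu=o_P(\rho^2/d)$. Hence there are sets $A_0\subseteq A$ with $\nu(A_0)\to1$ such that
\begin{equation}\label{eq:good}
|(G/N-I)z_x|=o_P(\rho/\sqrt d)\quad\text{along every deterministic sequence }x\in A_0.
\end{equation}
For $x\in A$ define
\[
g_x(y)=\frac{(1+x^\top y)^2-1}{\rho^2}\,\one_A(y),\qquad \kappa_x=\frac d{\rho^2}\Var_\mu g_x.
\]
Uniformly in $x\in A$, we have $\sup|g_x|=O(\rho^2)$ and, by (c), $\bar g_x:=\int g_x\,d\mu\to1$.

Fix $\gamma\in(0,1)$ and $B>0$. We claim that, uniformly in $x\in A_0$,
\begin{equation}\label{eq:claim}
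\E\varphi(h(x;\X)/\tau)\ge\big(\gamma\min\{\sqrt{\kappa_x},B\}-o(1)\big)\sqrt{\frac{\log M}M}.
\end{equation}
It is enough to prove this along sequences $x\in A_0$ for which $\kappa_x$ is bounded away from zero, and we may pass to subsequences. Write $z=z_x$, $g=g_x$ and $v=\Var_\mu g$, so that $\rho^2/d=O(v)$.

\emph{Step 1: a tilted sample.} Put
\[
s=\gamma\sqrt{\frac{\log M}{Nv}},\qquad \tilde\mu=(1+s(g-\bar g))\mu.
\]
Then $s\sqrt v=\gamma\eta/(\rho\sqrt d)$ and $s\rho^2=O(\eta)\to0$, so $\tilde\mu$ is a probability measure. Since $\int|g|\,d\mu=O(1)$, we have $v=O(\rho^2)$ and $sv\to0$.

Couple $X_j\sim\mu$ and $\tilde X_j\sim\tilde\mu$ maximally, independently for $j\le N$. Tildes will denote quantities computed from the second sample. Let $\sum^*$ run over both points of every pair with $X_j\ne\tilde X_j$. These points have mean measure $Ns|g-\bar g|\mu$. By (b), with probability tending to one none of them has $|y|^2>n$. By (c), $\int_A|z_y|^4d\mu=O(d\rho^2)$ and $\int_A(z^\top z_y)^2d\mu=O(\rho^2)$. Using Cauchy--Schwarz on $A$ and (b) off $A$, we obtain
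\begin{align}
\frac1N\sum\nolimits^*|z_y|^2&=O_P(s\sqrt v\,\rho\sqrt d+s)=O_P(\eta),\label{eq:star1}\\
\frac1N\sum\nolimits^*|z^\top z_y|\,|z_y|&=O_P(s\sqrt v\,\rho^2+s\rho)=O_P(\eta\rho/\sqrt d).\label{eq:star2}
\end{align}
With (a) and \eqref{eq:good}, these give $\|\tilde G/N-I\|=o_P(1)$ and $|(\tilde G/N-I)z|=o_P(\rho/\sqrt d)$. Consequently
\begin{equation}\label{eq:tildeQ}
N\tilde G^{-1}z=z+q\ \text{ with }\ |q|=o_P(\rho/\sqrt d),\qquad \tilde Q=(1+o_P(1))\rho^2.
\end{equation}

\emph{Step 2: the tilt lowers the distance.} For any vector $e$, $z^\top G^{-1}z\ge2e^\top z-e^\top Ge$. With $e=\tilde G^{-1}z$ this becomes
\[
Q-\tilde Q\ge\frac1N(z+q)^\top(\tilde G-G)(z+q).
\]
By \eqref{eq:star1} and \eqref{eq:star2}, the terms involving $q$ are $o_P(\eta\rho^2/d)=o_P(\rho^2sv)$. By (b), the remaining term is
\[
\frac1Nz^\top(\tilde G-G)z=\frac{\rho^2}N\sum_{j\le N}\big(g(\tilde X_j)-g(X_j)\big)+o_P(s\rho^2).
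\]
Each summand has mean $sv$ and second moment at most $2s\int|g-\bar g|^3d\mu=O(s\rho^2v)$. The variance of their average, divided by $(sv)^2$, is $O(s\rho^2/\log M)\to0$. As $v$ is bounded away from zero,
\begin{equation}\label{eq:shift}
Q-\tilde Q\ge(1-o_P(1))\rho^2sv.
\end{equation}

\emph{Step 3: proof of \eqref{eq:claim}.} Let $\mathcal E$ be the set of samples $\X$ with $1/2\le h(x;\X)/\tau<1$. Along a subsequence, $\tilde\mu^N(\mathcal E)$ either tends to zero or is bounded away from zero.

In the first case, \eqref{eq:tildeQ} implies that $\tilde Q\ge\rho^2$ with probability tending to one. By \eqref{eq:shift} and \eqref{eq:regime}, $h(x;\X)/\tau\ge1+(1-o_P(1))sv$. Hence $\E\varphi\ge(1-o(1))sv$. Since $sv\sim\gamma\sqrt{\kappa_x\log M/M}$, this gives \eqref{eq:claim}.

In the second case, consider the log-likelihood ratio $\sum_j\log(1+s(g(\tilde X_j)-\bar g))$. It has mean $(\frac12+o(1))Ns^2v=(\gamma^2/2+o(1))\log M$ and variance $O(\log M)$. So $\mu^N(\mathcal E)\ge M^{-\gamma^2/2-o(1)}$. As $\varphi\ge1/2$ on $\mathcal E$ and $\gamma<1$, \eqref{eq:claim} holds in this case too.

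\emph{Step 4: averaging over $x$.} For $x,y\in A$, put $t=x^\top y/(|x||y|)$ and $\chi=b|x||y|=1+o(1)$. Uniformly,
\[
b\,(g_x(y)-\bar g_x)=\chi^2t^2+2b\chi t-b\bar g_x=\chi^2(t^2+2bt-b)+o(1/d).
\]
Since $\mu(A)\sim db\le1$,
\[
\kappa_x=db\Big[\mu(A)\int(g_x-\bar g_x)^2d\nu+(1-\mu(A))\bar g_x^2\Big]=(1+o(1))\,k(x/|x|)+o(1),
\]
where $k$ is the function of Lemma~\ref{lem:kernel} for the law $\sigma$ of $y/|y|$ under $\nu$. Now combine \eqref{eq:deficit}, \eqref{eq:claim}, $n\mu(A)\sim M$ and Lemma~\ref{lem:kernel}:
\[
\Delta\ge n\int_{A_0}\E\varphi(h(x;\X)/\tau)\,d\mu(x)\ge\Big(\frac\gamma{\kappa_0^{-1/2}+B^{-1}}-o(1)\Big)S.
\]
Letting $\gamma\uparrow1$ and $B\to\infty$ gives $\Delta^*\ge(1-o(1))\sqrt\kappa\,S$. For fixed $d$ and $\lambda$ we have $M/n=d/\lambda^2+O(1/N)$, which yields the last assertion. \qed

\section{Applications}
A common rule for outlier detection substitutes the estimated moments into \eqref{eq:cheb} and makes no correction. The bound \eqref{eq:svg} cannot justify this, because $\lfloor M\rfloor/(N+1)>d/\lambda^2$ whenever $\lambda^2\ge2$. Theorem~\ref{thm:explicit} justifies it from an explicit sample size onwards.

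\begin{corollary}\label{cor:plugin}
If $\lambda^2\ge5d$ and $N\ge100\,d\lambda^2$, then $p^*<d/\lambda^2$.
\end{corollary}
\begin{proof}
By \eqref{eq:M}, $100d^2\le dn/\lambda^2\le M\le dn/\lambda^2+dn/N\le n/4$. So Theorem~\ref{thm:explicit} applies, and $S/20\ge(d/2)\sqrt{\log100}>1.07d>dn/N$.
\end{proof}

Thus, for a false alarm level $\alpha\le1/5$, the uncorrected threshold $\lambda^2=d/\alpha$ is valid for every distribution once $N\ge100d^2/\alpha$.

\citet{SVG} also propose the empirical ellipsoid as an uncertainty set in robust optimization. A decision that is feasible on the whole ellipsoid is infeasible for a new observation with probability at most $p^*$, so \eqref{eq:new} improves their guarantee without changing the optimization problem. As in \eqref{eq:svg}, the probability is taken over the sample and the new observation together.

\section{Conclusions}
For i.i.d.\ data and $M\le(N+1)/4$, the numerator of the empirical Chebyshev bound exceeds its optimal value by an amount of order $\min\{M-d,\sqrt{M\log M}\}$, up to an additive constant. When $d^2\log M=o(M)$ the excess is asymptotic to $\sqrt{\kappa M\log M}$. In that regime a uniform law on a sphere, mixed with an atom at its center, is asymptotically extremal.

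We have not optimized the constant $1/20$ in \eqref{eq:new}, and it is far below the asymptotic value $\sqrt\kappa$. The exact value of $p^*$ at finite $N$, and the sharp constant in dimensions beyond those of Theorem~\ref{thm:sharp}, remain open.

\end{document}
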